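# Time-varying Bandit Optimization with Experts: near-optimal side queries without knowing the kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Side queries to an expert can compensate for a reward function that changes at every step. Existing methods need a correct kernel to decide where to ask and how to extend the answers to the whole domain. We show that this knowledge is unnecessary. For a noisy expert and $N$ locations, a single algorithm is nearly minimax optimal for every symmetric convex class of rewards at once, and in particular for every RKHS ball. Compared with a learner who knows the class, it loses the square root of a logarithm and pays a learning cost that does not depend on the horizon. For an exact expert, a second algorithm matches the guarantee of the best $r$ inducing points of the best kernel in hindsight, up to logarithmic factors. It uses $O(r\log^2N)$ queries per step and has learning cost $\tilde O(N)$, which is optimal. On a cube, for hidden kernels of squared exponential type, polylogarithmically many exact queries per step give the optimal regret rate of the static Hölder problem.

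**Keywords:** Time-varying optimization · Side queries · Unknown kernel · Sparse inference · Minimax regret.

## 1 Introduction

A learner faces rewards $f_1,\dots,f_T$ on a domain $\mathcal D$. At step $t$ it asks an expert for at most $Q$ values of $f_t$, possibly adaptively. It then plays $x_t\in\mathcal D$ and observes its reward. Its performance is the dynamic regret

$$R_T=\sum_{t=1}^T\Big(\max_{x\in\mathcal D}f_t(x)-f_t(x_t)\Big).$$

Mauduit, Berthier and Simonetto [1] proposed such side queries as a way to obtain $R_T=o(T)$ under persistent change. Their algorithm, SparQ-GP-UCB, assumes that all the rewards lie in a ball of the reproducing kernel Hilbert space (RKHS) of a known squared exponential kernel. The kernel selects the query locations and interpolates the answers.

In applications the kernel is seldom known, and it is hard to estimate here. No reward is ever seen in full, successive rewards may be unrelated, and the locations that matter may be few and hidden. We ask *how much a learner loses by knowing nothing about the structure of the rewards*. Our algorithms are given $T$, $Q$ and the following two facts.

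**Assumption 1.** The domain has $N$ points and $\|f_t\|_\infty\le1$ for all $t$.

**Assumption 2.** A query at $z$ during step $t$ returns $f_t(z)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma$ known. The expert is *noisy* if $\sigma>0$ and *exact* if $\sigma=0$.

There is no restriction on $f_{t+1}-f_t$, and the domain carries no geometry. The rewards are fixed in advance unless stated otherwise. Continuous domains are treated in Section 3.1.

### 1.1 Related work

With a known kernel, static regret is governed by the information gain [3]; see [7] for a recent general lower bound. Time-varying rewards were studied in [4–6], and persistent change forces linear regret under bandit feedback. SparQ-GP-UCB [1] refreshes a set of inducing points selected as in Burt et al. [8]. A sequel [2] reduces the query frequency under a stochastic drift model. All these works take the kernel as given.

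Methods for unknown kernels retain substantial prior knowledge. Berkenkamp et al. [9] adapt hyperparameters within a fixed family. Wang et al. [11] estimate a Gaussian prior from offline functions evaluated on common inputs. Schur et al. [12] select from a known dictionary of kernels, and Duong et al. [13] learn a subspace of a known feature space. Under bandit feedback alone, one cannot in general be optimal even for two Matérn kernels at once [10].

The closest work for an exact expert is adaptive matrix completion [14,15], where the rewards are the columns of a matrix. Those algorithms assume an incoherent column space, and they read a whole column when it brings a new direction. Neither is possible here. A further obstacle is that a uniform error $\rho$ in a rank-$r$ model can cost about $\sqrt r\rho$ per step, even if the model is known [16]. Sharper misspecification bounds for given kernels appear in [17].

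We use several existing ideas.

- The modulus of continuity and its link with linear estimators come from optimal recovery [18].
- Our first algorithm is a perceptron with sampled coordinates, as in learning from partially observed attributes [20].
- The corresponding lower bound is a two-point argument in the style of [19].
- The second algorithm uses the leave-one-out analysis of uniform row sampling [21] and the merging scheme of Bentley and Saxe [22]. Lemma 3 is a variant of the analysis of online row sampling [23].

### 1.2 Contributions

- For a noisy expert, one algorithm is nearly minimax optimal over **every symmetric convex class simultaneously** (Theorems 1 and 2). At a fixed noise level, its long-run regret is within $O(\sqrt{\log(NQ)})$ of the optimum for a learner who knows the class, down to the parametric rate $\sigma/\sqrt Q$.
- For an exact expert, one algorithm competes with **every kernel and every set of inducing points** (Theorem 3). It needs no incoherence, never exceeds its budget, and avoids the factor $\sqrt r$. Both terms in its bound are optimal up to logarithms (Theorem 4).
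- On a cube, this gives the static rate with polylogarithmically many queries per step, without knowledge of the kernel (Corollary 1).

To our knowledge, these are the first guarantees for time-varying optimization with side queries that adapt to an arbitrary kernel.

## 2 Problem setting

### 2.1 Classes and their modulus

A *class* is a nonempty compact convex set $\mathcal F\subset[-1,1]^{\mathcal D}$ with $\mathcal F=-\mathcal F$. Balls of RKHS, Hölder, Sobolev and Besov norms give examples. So does the convex hull of $\pm f_1,\dots,\pm f_T$.

For a probability distribution $\pi$ on $\mathcal D$, write $\|f\|_\pi^2=\sum_z\pi_zf(z)^2$. The *modulus* of the class is

$$\omega(\delta)=\inf_\pi\ \max\{\|f\|_\infty:\ f\in\mathcal F,\ \|f\|_\pi\le\delta\}.$$

It measures how large a reward can be while looking small under the best design. The inner maximum equals $\max_{f\in\mathcal F}\|f\|_\infty/\max\{1,\|f\|_\pi/\delta\}$, which is continuous in $\pi$. Hence the infimum is attained, $\omega$ is nondecreasing, and

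$$\omega(c\delta)\le c\,\omega(\delta)\qquad(c\ge1).\tag{1}$$

Let $\mathcal A(v)$ be the set of $N\times N$ matrices $A$ for which some distribution $\pi$ satisfies

$$\sum_zA_{xz}^2/\pi_z\le v^2\qquad\text{for all }x.\tag{2}$$

Here $0/0=0$, and $c/0=\infty$ for $c>0$. We call $\pi$ a *design for $A$*. The function $(a,p)\mapsto a^2/p$ is jointly convex and lower semicontinuous, so $\mathcal A(v)$ is convex and compact. This set does not depend on any class, yet it contains a good interpolation rule for each of them.

**Proposition 1.** If $\varepsilon\ge\omega(\delta)$, some $A^*\in\mathcal A(\varepsilon/\delta)$ satisfies $\|f-A^*f\|_\infty\le\varepsilon$ for all $f\in\mathcal F$.

*Proof.* Let $\pi$ attain $\omega(\delta)$, so that $f(x)\le\varepsilon\max\{1,\|f\|_\pi/\delta\}$ on $\mathcal F$. By the minimax theorem, for each $x$,

$$\min_{\|g\|_\pi\le\varepsilon/\delta}\ \max_{f\in\mathcal F}\big[f(x)-\langle g,f\rangle_\pi\big]=\max_{f\in\mathcal F}\Big[f(x)-\frac\varepsilon\delta\|f\|_\pi\Big]\le\varepsilon,$$

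where $g$ ranges over $L^2(\pi)$. Take a minimizer $g_x$ and set $A^*_{xz}=\pi_zg_x(z)$. Symmetry of $\mathcal F$ gives the two-sided bound. ∎

### 2.2 Compressible sequences

For an exact expert, we use the following property.

**Definition 1.** The sequence $(f_t)$ is *$(r,\rho)$-compressible* if

$$f_t(x)=f^0_t(x)+\langle\varphi_x,v_t\rangle,$$

where the functions $f^0_t$ span a space of dimension at most $r$, and $\varphi_x,v_t$ are vectors in a Hilbert space with $\|\varphi_x\|\le\rho$ and $\|v_t\|\le1$.

In other words, the reward matrix is within $\rho$ of rank $r$ in the max-norm [26].

**Proposition 2.** Let $k$ be any kernel with $\|f_t\|_k\le B$ for all $t$. Let $Z$ be any $r$ points, and let $\sigma_Z(x)$ be the noise-free posterior standard deviation given $Z$. Then $(f_t)$ is $(r,\rho)$-compressible with $\rho=B\max_x\sigma_Z(x)$.

*Proof.* Let $\Pi$ project the RKHS onto the span of $k(z,\cdot)$, $z\in Z$. Take $f_t^0=\Pi f_t$, $v_t=f_t/B$ and $\varphi_x=B(I-\Pi)k(x,\cdot)$. ∎

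A learner who knows $k$, queries $Z$ exactly and maximizes the interpolant has regret at most $2\rho T$. This is the guarantee we want to match.

## 3 The AuditQ and AnchorQ algorithms

Both algorithms spend part of the budget on predicting $f_t$, and the rest on *audits*, which test the prediction at random locations. They run in phases. Each phase has a tolerance $\varepsilon$, which doubles after too many failed audits.

The **first** algorithm, for a noisy expert, learns the interpolation rule and the design together. Set

$$\bar\sigma^2=1+\sigma^2,\qquad L=\lceil8\log(16NT)\rceil,\qquad b=\lfloor Q/(3L)\rfloor,\qquad\delta=2\bar\sigma/\sqrt b.$$

**Algorithm 1 (AuditQ).** Start with $\varepsilon=\delta$ and $A=0$. At each step $t$:

1. Take a design $\pi$ for $A\in\mathcal A(\varepsilon/\delta)$. Query $L$ batches of $b$ independent locations $z\sim\pi$.
2. For each $x$, average $A_{xz}y/\pi_z$ over the location–answer pairs $(z,y)$ of each batch. Let $\hat f_t(x)$ be the median of the $L$ averages.
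3. Draw $x$ uniformly. Query it $Lb$ times and let $\bar y$ be the mean answer.
4. If $|\bar y-\hat f_t(x)|>4\varepsilon$, perform an *update*. Let $\chi$ be the sign of $\bar y-\hat f_t(x)$. Query a fresh uniform location $z$, with answer $y$. Add $\chi\varepsilon y/(N\bar\sigma^2)$ to $A_{xz}$, and project $A$ onto $\mathcal A(\varepsilon/\delta)$ in Frobenius norm.
5. Play a maximizer of $\hat f_t$. If the phase has seen $N^3Q$ updates, start a new one with $\varepsilon$ doubled and $A=0$.

This uses at most $2Lb+1\le Q$ queries. The projection is a second-order cone program.

The **second** algorithm, for an exact expert, partitions the domain into groups. Each group has random inducing points, called *anchors*. A location that its anchors cannot explain is evicted and regrouped with other evicted locations. Set

$$J=\lfloor\log_2N\rfloor+2,\qquad m=\lfloor Q/(2J)\rfloor.$$

To *insert* a location, create a group of level $0$ containing it. Then, while two groups have the same level, replace them by a new group of the next level containing their current members.

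A new group has no data, and its *age* is $s=1$ at its first step. We write $G$ for its membership at birth, which is used for all its random draws. If $|G|>m$, the group is *large*, and it draws anchors $Z=(z_1,\dots,z_m)$ independently and uniformly from $G$.

**Algorithm 2 (AnchorQ).** Start with $\varepsilon=1/T$. Each phase begins by discarding all groups and inserting all $N$ locations. At each step $t$:

1. In every group that is not large, query all members and set $\hat f_t=f_t$ on them.
2. In every large group, query the anchors. For each current member $x$, set $\hat f_t(x)=a_x^\top f_t(Z)$, where $a_x$ minimizes
$$\ell_x(a)=\sum_{t'}\big(f_{t'}(x)-a^\top f_{t'}(Z)\big)^2\quad\text{over }\|a\|_2\le1.$$
The sum runs over the earlier steps at which this group audited $x$.
3. In every large group, audit a uniform $m$-element subset of $G$: query these locations and add the answers to their losses. Then play a maximizer of $\hat f_t$.
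4. From a large group of age $s$, evict every member with $\min_{\|a\|_2\le1}\ell_x(a)>s\varepsilon^2/|G|$.
5. If the phase has now seen more than $N$ evictions, start a new one with $\varepsilon$ doubled. Otherwise insert the evicted locations.

A phase has at most $2N$ insertions. A group of level $j$ accounts for $2^j$ of them, and different groups of that level account for disjoint sets of insertions. So there are at most $J$ levels, and

$$\text{at most }J\text{ groups coexist},\qquad\sum_{\text{groups of one phase}}|G|\le2NJ.\tag{3}$$

In particular, a step uses at most $2mJ\le Q$ queries. Each loss is a quadratic function of $m$ variables, so the work per step does not grow with $t$.

### 3.1 Main results

Throughout, $C$ denotes a universal constant whose value may change, and $\delta_0=\sigma/\sqrt Q$.

**Theorem 1 (Noisy expert, unknown class).** Let $\sigma>0$ and $Q\ge3L$. For every class $\mathcal F$ and every sequence of rewards in $\mathcal F$, AuditQ satisfies

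$$\mathbb E R_T\le200\sqrt{(1+\sigma^{-2})L}\;\max\{\omega(\delta_0),\delta_0\}\;T+4N^4Q\log_2Q.$$

This also holds if each $f_t\in\mathcal F$ is chosen as a function of the earlier steps.

**Theorem 2 (Noisy expert, known class).** Let $\sigma>0$, and let $\mathcal F$ be a class with $\omega(\delta_0)\ge8\delta_0$. For every algorithm, even one designed for $\mathcal F$, there is a fixed sequence in $\mathcal F$ with

$$\mathbb ER_T\ge\omega(\delta_0)\,T/12.$$

The same holds on a compact metric domain, for classes that are compact sets of continuous functions.

Let $R_T^\star(\mathcal F)$ be the minimax regret when $\mathcal F$ is known. The two theorems show that, for every class, AuditQ has

$$\mathbb ER_T\le C\sqrt{(1+\sigma^{-2})L}\;\max\Big\{R^\star_T(\mathcal F),\frac{\sigma T}{\sqrt Q}\Big\}+4N^4Q\log_2Q.$$

For long horizons, restart the algorithm every $N^4Q^2$ steps. Then $L=O(\log(NQ))$, and on each complete block the last term is absorbed by the first.

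On a continuous domain, it suffices to know a finite net such that every $f\in\mathcal F$ changes by at most $\delta_0$ between a point and its nearest net point. Moving a design to the net changes $\|f\|_\pi$ by at most $\delta_0$. By (1), the restricted class has modulus at most $2\omega(\delta_0)$. Theorem 1 therefore holds up to a constant, with $N$ the size of the net.

**Theorem 3 (Exact expert, unknown kernel).** Let $\sigma=0$ and $\Lambda=\log(4NQT)$. For every $r\ge1$ and $\rho\ge0$ such that the rewards are $(r,\rho)$-compressible and $Q\ge128\,r\log_2^2(4N)$, AnchorQ satisfies

$$\mathbb ER_T\le C\Lambda^4(\rho T+N).$$

The algorithm knows neither $r$ nor $\rho$. By Proposition 2, the bound can be minimized in hindsight over all kernels and all sets of inducing points of admissible size.

**Theorem 4 (Both terms are necessary).** Let $N\ge2(Q+1)$, $r\ge1$ and $\rho\le1$. For every algorithm with an exact expert, some $(r,\rho)$-compressible sequence has

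$$\mathbb ER_T\ge\frac12\max\Big\{\rho T,\ \min\Big\{T,\ r\Big\lfloor\frac N{2(Q+1)}\Big\rfloor\Big\}\Big\}.$$

Thus, when $N\ge2(Q+1)$, the minimax regret at the budget $Q=\lceil128\,r\log_2^2(4N)\rceil$ is $\min\{T,\rho T+N\}$ up to logarithmic factors.

**Corollary 1 (The static rate on a cube).** Let $\mathcal D=[0,1]^d$ and $\sigma=0$. Suppose that the rewards are bounded by $1$, are $(r,\rho)$-compressible with $r\ge1$, and satisfy $|f_t(x)-f_t(x')|\le\|x-x'\|_\infty^\beta$ for some $\beta\in(0,1]$. If $Q\ge130\,r\log_2^3(4T)$, an algorithm that knows only $d,Q,T$ achieves

$$\mathbb ER_T\le C\log^5(4QT)\,\big(\rho T+T^{1-\beta/d}\big).$$

Conversely, every algorithm has expected regret at least $\frac1{32}Q^{-\beta/d}T^{1-\beta/d}$ on some such sequence that is constant in time.

### 3.2 Role of the expert

**Noise.** The two kinds of expert allow very different rates. Take a ball in an infinite-dimensional RKHS with a continuous kernel, and intersect it with $\{\|f\|_\infty\le1/2\}$. Fix a $64$-dimensional subspace of the RKHS.

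For every $\pi$, this subspace contains a nonzero $f$ with $\|f\|_\infty\ge8\|f\|_\pi$. This is clear if $\|\cdot\|_\pi$ is degenerate on it. Otherwise, an $L^2(\pi)$-orthonormal basis has $\sum_ie_i(x)^2\ge64$ at some $x$, and we take $f=\sum_ie_i(x)e_i$. Rescaled to $\|f\|_\infty=8\delta_0$, this function belongs to the class once $Q$ is large.

Theorem 2 then gives $\mathbb ER_T\ge\frac23\sigma T/\sqrt Q$. The rate $\tilde O(\sqrt T)$ stated in [1, Theorem 1] therefore cannot hold with polylogarithmically many answers of fixed positive variance. No-regret does remain possible with such a budget.

**Location and timing.** In [1], queries concern points already played, and the answers inform the next step. On a finite domain, the first restriction is met by playing every location once, at cost at most $2N$. Playing each of our recommendations one step late adds at most $2+2\sum_t\|f_{t+1}-f_t\|_\infty$.

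**Arbitrary sets of rewards.** The comparison with $R^\star_T$ does not extend to all nonconvex sets. Let $\lceil\log_2T\rceil$ locations spell $t-1$ in binary, with values $0$ and $1/2$. Among $2(Q+1)$ further locations, let a fresh uniform one have value $1$ and the others $0$. A learner who knows the set $\{f_1,\dots,f_T\}$ can read the digits with $Q=O((1+\sigma^2)\log^2T)$ queries and has bounded regret. Without that knowledge the expected regret is at least $T/4$, although $N$ and $Q$ are polylogarithmic in $T$.

## 4 Examples

### 4.1 Noisy expert

**Any RKHS ball.** Let $k(x,x)\le1$, let $\mathcal F$ be the unit ball, and let $\gamma_Q$ be the maximum information gain of $Q$ observations. Choose $z_1,\dots,z_Q$ greedily by posterior variance. The largest remaining variance $V$ satisfies $\gamma_Q\ge\frac Q2V\log(1+\sigma^{-2})$. Also, $f(x)^2\le V\big(\|f\|_k^2+\sigma^{-2}\sum_jf(z_j)^2\big)$. Using the empirical design of these points gives

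$$\omega(\delta_0)\le2\sqrt{\frac{\gamma_Q}{Q\log(1+\sigma^{-2})}}.$$

At fixed noise, AuditQ thus has long-run regret $\tilde O(\sqrt{(1+\gamma_Q)/Q})$ per step, for the best kernel in hindsight.

**A class that no kernel describes well.** Take $n$ sites and $M$ probes. Choose $c_1,\dots,c_n\in\{\pm1\}^M$ with $|\langle c_i,c_j\rangle|\le\mu M$ for $i\ne j$, where $\mu=O(\sqrt{\log n/M})$. Random signs achieve this. For $\|\theta\|_1\le1$, let $f$ equal $\theta$ on the sites and $\sum_i\theta_ic_i$ on the probes.

The uniform design on the probes gives $\omega(\delta)\le\sqrt M\delta+\mu$. For a suitable $M$, this is $O((\log n/Q)^{1/4})$ at $\delta_0$ and fixed noise. Yet any kernel whose unit ball contains this class leaves variance at least $1$ at each site given all other sites. It has $\gamma_Q\ge\frac Q2\log(1+\sigma^{-2})$ for $Q\le n$, so information-gain bounds are vacuous.

### 4.2 Exact expert

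**Unknown geometry.** Let $f_t=g_t\circ\psi$, where $\psi:\mathcal D\to[0,1]^{d'}$ is unknown and the $g_t$ lie in a fixed ball of a squared exponential RKHS with length-scale $l$. Truncating the Taylor features at degree $n$ keeps at most $(n+1)^{d'}$ features. The discarded part has squared norm at most $\sum_{j>n}(d'/l^2)^j/j!$. So the rewards are $(O(\log^{d'}T),1/T)$-compressible.

With polylogarithmically many queries per step, the regret is $\tilde O(N)$ on a finite domain. On the cube it is $\tilde O(T^{1-1/d})$ if the rewards are $1$-Lipschitz.

**A hidden physical parameter.** Let $f_t(x)=F(x,\vartheta_t)$, where $\vartheta_t\in[0,1]^{d'}$ jumps arbitrarily and the functions $F(x,\cdot)$ lie in a fixed squared exponential ball. The same truncation, now in $\vartheta$, gives the same conclusions. Neither $F$ nor $\vartheta_t$ has to be known.

## 5 Proofs of main theorems and additional results

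Both upper bounds use the following observation. Number the phases from $0$, with tolerances $\varepsilon_i$. Suppose that each phase $i\ge i_*$ triggers a doubling with probability at most $1/4$, conditionally on the history at its start. Phase $i_*+j$ is then reached with probability at most $4^{-j}$. Writing $\varepsilon_{\max}$ for the largest tolerance used,

$$\mathbb E\,\varepsilon_{\max}\le2\varepsilon_{i_*},\qquad\mathbb E[\text{number of phases}]\le i_*+\tfrac43.\tag{4}$$

We also use that the regret of a step is at most $\min\{2,\,2\|\hat f_t-f_t\|_\infty\}$.

### 5.1 Proof of Theorem 1

**Accuracy of the estimates.** Condition on the past and on $f_t$. By (2), the variable $A_{xz}y/\pi_z$ has mean $(Af_t)(x)$ and second moment at most $\bar\sigma^2\varepsilon^2/\delta^2=b\varepsilon^2/4$. By Chebyshev's inequality, a batch average errs by more than $\varepsilon$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-L/8}$.

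The audit mean has variance $\sigma^2/(Lb)\le\varepsilon^2/(4L)$. It errs by more than $\varepsilon$ with probability at most $2e^{-2L}\le e^{-L/8}$.

Call a step *accurate* if $\|\hat f_t-Af_t\|_\infty\le\varepsilon$ and $|\bar y-f_t(x)|\le\varepsilon$. A given phase contains an inaccurate step with conditional probability at most $T(N+1)e^{-L/8}\le1/8$.

**Few updates at a sufficient tolerance.** Suppose that $\varepsilon\ge\omega(\delta)$, and take $A^*$ from Proposition 1. If an accurate step triggers an update, then $\chi(f_t-Af_t)(x)>2\varepsilon$. Hence

$$\chi\,\big((A^*-A)f_t\big)(x)>\varepsilon.$$

Put $\eta=\varepsilon/(N\bar\sigma^2)$. The projection does not increase the distance to $A^*$. Averaging over the fresh query, the expected change in $\|A-A^*\|_F^2$ is at most

$$\frac{2\eta}N\,\chi\big((A-A^*)f_t\big)(x)+\eta^2\bar\sigma^2\le-\frac{\varepsilon^2}{N^2\bar\sigma^2}.$$

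This potential is nonnegative, and it starts at $\|A^*\|_F^2\le N\varepsilon^2/\delta^2$. Stop just before the first inaccurate step of the phase. The expected number of updates until then is at most

$$N^3\bar\sigma^2/\delta^2=N^3b/4\le N^3Q/8.$$

By Markov's inequality, the phase triggers a doubling with probability at most $1/8+1/8$.

Thus (4) applies to the first index $i_*$ with $2^{i_*}\delta\ge\omega(\delta)$. We have $\varepsilon_{i_*}\le2\max\{\omega(\delta),\delta\}$. Since $\omega\le1$ and $\delta\ge Q^{-1/2}$, we also have $i_*\le1+\frac12\log_2Q$. As $Q\ge3L\ge69$, the expected number of phases is at most $\log_2Q$.

**Large errors cause updates.** Call a step *bad* if $\|\hat f_t-f_t\|_\infty>5\varepsilon$. At a bad step, the audit selects a location with such an error with probability at least $1/N$. Its mean is then within $\varepsilon$ of the truth with probability at least $1/2$, and this forces an update. Therefore

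$$\mathbb E[\text{bad steps}]\le2N\,\mathbb E[\text{updates}]\le2N^4Q\log_2Q.$$

Bad steps cost at most $2$ and the others at most $10\varepsilon_{\max}$. Hence

$$\mathbb ER_T\le40\max\{\omega(\delta),\delta\}\,T+4N^4Q\log_2Q.$$

Finally, $b\ge Q/(6L)$ gives $\delta\le5\sqrt{(1+\sigma^{-2})L}\,\delta_0$, and (1) completes the proof. ∎

### 5.2 Proof of Theorem 2

We construct the rewards one at a time. Fix $f_1,\dots,f_{t-1}$, and assume without loss of generality that exactly $Q$ queries are made. Let $P_f$ be the law of the whole interaction up to the choice of $x_t$, when $f_t=f$. Under $P_0$, let $\pi_1$ be the average law of the $Q$ query locations of step $t$, and let $\pi_2$ be the law of $x_t$.

Write $\omega=\omega(\delta_0)$. Apply its definition to $(\pi_1+\pi_2)/2$ and use symmetry. This gives $f\in\mathcal F$ with $\max f\ge\omega$ and $\|f\|_{\pi_j}^2\le2\delta_0^2$ for $j=1,2$. By the chain rule and Markov's inequality,

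$$\mathrm{KL}(P_0\|P_f)=\frac{Q\|f\|_{\pi_1}^2}{2\sigma^2}\le1,\qquad P_0\big(f(x_t)\ge\omega/2\big)\le\frac{8\delta_0^2}{\omega^2}\le\frac18.$$

Pinsker's inequality yields $P_f(f(x_t)<\omega/2)\ge\frac78-2^{-1/2}>\frac16$. With $f_t=f$, step $t$ has expected regret at least $\omega/12$. Later choices do not affect this. ∎

### 5.3 Proof of Theorem 3

We prove that the whole reward function is tracked.

**Proposition 3.** Under the hypotheses of Theorem 3, with $1/T\le\rho\le1$, there is a random set $\mathcal E$ of steps such that

$$\mathbb E|\mathcal E|\le C\Lambda^4N,\qquad\mathbb E\sum_{t\notin\mathcal E}\|\hat f_t-f_t\|_\infty\le C\Lambda^4\rho T.$$

Theorem 3 follows, since it is trivial for $\rho>1$, and a smaller $\rho$ can be raised to $1/T$.

Set $H=1+\log T$, $\alpha=1/(64J)$ and $\kappa=\lceil40\Lambda\rceil$. The hypothesis on $Q$ gives $r\le\alpha m$.

Consider a large group whose first step is $t_0+1$, and condition on the history before its anchors are drawn. Index time by age $s=1,\dots,n$, where $n=T-t_0$, and write $f_s$ for $f_{t_0+s}$. Draw the group's audit sets for all these ages in advance. For each fixed $x\in G$, the audit indicators $\xi_s$ are independent Bernoulli variables with mean $p=m/|G|$, and they are independent of the anchors. Our bounds will hold for all ages at once, so the actual lifetime of the group may be arbitrary.

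The first lemma gains the factor that cancels the usual square-root amplification of the error.

**Lemma 1.** For every integer $q\ge0$ there is a decomposition $f_s(x)=g_s(x)+h_s(x)$ in which the matrix $(g_s(x))$ has rank at most $r+q$ and, for all $x$,

$$\max_s|h_s(x)|\le\rho,\qquad\sum_{s=1}^n\frac{h_s(x)^2}s\le\frac{\rho^2H}{q+1}.$$

*Proof.* The operator $\sum_sv_s\otimes v_s/s$ has trace at most $H$, so its $(q+1)$-st eigenvalue is at most $H/(q+1)$. Let $P$ project onto its first $q$ eigenvectors, and take $h_s(x)=\langle(I-P)\varphi_x,v_s\rangle$. ∎

**Lemma 2 (Few evictions).** If $\varepsilon^2\ge\rho^2H/\alpha^3$, the group evicts at most $7\alpha|G|$ members in expectation.

*Proof.* Put $\psi_x=(f_s(x)/\sqrt s)_{s\le n}$ and $\mu=\alpha\varepsilon^2/m$. Apply Lemma 1 with $q=\lfloor\alpha m\rfloor$. It gives a subspace of dimension at most $2\alpha m$ whose squared distance to every $\psi_x$ is at most $\rho^2H/(\alpha m)\le\alpha\mu$.

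Let $z_0$ be a further independent uniform element of $G$, and let $S=\sum_{j=0}^m\psi_{z_j}\psi_{z_j}^\top$. The eigenvalues of $S$ after the first $\lfloor2\alpha m\rfloor$ sum to at most $(m+1)\alpha\mu$. Hence

$$\operatorname{tr}\big(S(\mu I+S)^{-1}\big)\le3\alpha(m+1).$$

Let $\Psi$ have columns $\psi_{z_1},\dots,\psi_{z_m}$, and put $X=\psi_{z_0}^\top(\mu I+\Psi\Psi^\top)^{-1}\psi_{z_0}$. The Sherman–Morrison formula and exchangeability give

$$\mathbb E\frac X{1+X}=\mathbb E\,\psi_{z_0}^\top(\mu I+S)^{-1}\psi_{z_0}\le3\alpha.$$

So $\mathbb P(X>1)\le6\alpha$.

The vector $a=\Psi^\top(\mu I+\Psi\Psi^\top)^{-1}\psi_{z_0}$ satisfies $\|a\|^2+\|\psi_{z_0}-\Psi a\|^2/\mu=X$. If $X\le1$, then $\|a\|\le1$, and the residuals $e_s=f_s(z_0)-a^\top f_s(Z)$ obey $\sum_se_s^2/s\le\mu$.

These residuals do not depend on the audits. By Markov's inequality, except with conditional probability $\alpha$,

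$$\sum_s\xi_se_s^2/s\le p\mu/\alpha=\varepsilon^2/|G|.$$

In that case $\sum_{i\le s}\xi_ie_i^2\le s\varepsilon^2/|G|$ for every $s$, so $z_0$ is never evicted. A uniform member is thus evicted with probability at most $7\alpha$. ∎

Next we show that every member that has not been evicted is predicted well, outside a small set of steps common to the whole group.

**Lemma 3.** Let $U\subset\mathbb R^n$ be a subspace of dimension $D$, and let $\lambda>0$. There are numbers $w_s\ge0$, depending only on $U,p,\lambda,\kappa$, such that

$$\sum_s\min\{w_s^2,1/\kappa\}\le\frac{2D}p\log(1+1/\lambda).$$

Moreover, for independent Bernoulli$(p)$ variables $\xi_s$, with probability at least $1-nDe^{-\kappa/8}$,

$$u_s^2\le2w_s^2\Big(\lambda\|u\|^2+\sum_{i<s}\xi_iu_i^2\Big)\qquad\text{for all }s\le n\text{ and }u\in U.\tag{5}$$

The proof is in the Appendix.

**Lemma 4 (Error of a group).** For any tolerance $\varepsilon$, there is a set of at most $C\Lambda^2|G|$ *exceptional* ages for which the following holds with probability at least $1-2NT^2e^{-\kappa/8}$. Let $E_s$ be the largest prediction error among the current members at age $s$, and let $\tau$ be the lifetime of the group. Then

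$$\sum_{s\le\tau,\ s\text{ not exceptional}}E_s\le C\tau\big(\sqrt\Lambda\,\varepsilon+\Lambda\rho\big).$$

*Proof.* Condition on the anchors, and apply Lemma 1 with $q=m$. Let $U$ be spanned by the vectors $(g_s(x))_s$, $x\in G$, and $(f_s(z_j))_s$, $j\le m$. Its dimension is at most $\min\{3m,T\}$.

Apply Lemma 3 with $\lambda=1/(9T^3Q)$. The numbers $w_s$ are the same for all members. Since $m/p=|G|$,

$$\sum_s\min\{w_s^2,1/\kappa\}\le C\Lambda|G|.\tag{6}$$

Call $s$ exceptional if $w_s^2>1/\kappa$. By (6), there are at most $C\Lambda^2|G|$ such ages.

A sum $Y$ of independent $[0,1]$-valued variables has $\mathbb Ee^Y\le e^{2\mathbb EY}$, so $\mathbb P(Y>2\mathbb EY+\kappa)\le e^{-\kappa}$. Lemma 1 gives $p\sum_{i<s}h_i(x)^2\le\rho^2sH/|G|$. A union bound shows that, with the stated probability, every $x\in G$ satisfies (5) and

$$\sum_{i<s}\xi_ih_i(x)^2\le\rho^2\Big(\frac{2sH}{|G|}+\kappa\Big)\qquad\text{for all }s.\tag{7}$$

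Let $x$ be a current member at age $s\le\tau$, with weights $a_x$. Define $u\in U$ by $u_i=g_i(x)-a_x^\top f_i(Z)$. Since (5) holds on all of $U$, it does not matter that $a_x$ depends on the audits.

We have $|g_i(x)|\le2$ and $\|a_x\|\le1$. Hence $\lambda\|u\|^2\le\lambda T(2+\sqrt m)^2\le\rho^2$. Because $x$ has not been evicted,

$$\sum_{i<s}\xi_i\big(u_i+h_i(x)\big)^2\le s\varepsilon^2/|G|.$$

Combining this with (5) and (7) gives

$$u_s^2\le Cw_s^2\Big(\frac{\tau(\varepsilon^2+H\rho^2)}{|G|}+\kappa\rho^2\Big).$$

The prediction error at $x$ is $|u_s+h_s(x)|$. At a non-exceptional age $\kappa w_s^2\le1$, so

$$E_s\le Cw_s\sqrt{\tau/|G|}\,\big(\varepsilon+\sqrt H\rho\big)+C\rho.$$

By (6) and Cauchy–Schwarz, the non-exceptional $w_s$ with $s\le\tau$ sum to at most $C\sqrt{\tau\Lambda|G|}$. The claim follows. ∎

*Proof of Proposition 3.* Consider a phase with $\varepsilon^2\ge\rho^2H/\alpha^3$. Apply Lemma 2 at the birth of each large group and use (3). The expected number of evictions in the phase is at most $14\alpha JN<N/4$. So it triggers a doubling with probability at most $1/4$.

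The first such tolerance is at most $2\rho\sqrt{H/\alpha^3}\le C\Lambda^2\rho$. By (4),

$$\mathbb E\,\varepsilon_{\max}\le C\Lambda^2\rho,\qquad\mathbb E[\text{number of phases}]\le C\Lambda.$$

At most $JT$ groups are ever used. The probability that Lemma 4 fails for one of them is at most $2JNT^3e^{-\kappa/8}\le1/T$. On that event, let $\mathcal E$ contain all steps. Otherwise, let it contain the steps at which some group has an exceptional age. By (3), each phase contributes at most $C\Lambda^3N$ such steps. Hence $\mathbb E|\mathcal E|\le C\Lambda^4N$.

Groups that are not large make no error, and the lifetimes of all groups sum to at most $JT$. The total error outside $\mathcal E$ is therefore at most $CJT(\sqrt\Lambda\,\varepsilon_{\max}+\Lambda\rho)$. Its expectation is at most $C\Lambda^4\rho T$. ∎

### 5.4 Proof of Theorem 4

Let $n=\lfloor N/(2Q+2)\rfloor\ge1$. During a block of at most $n$ steps, let the reward equal $h$ at a fresh uniform location and $0$ elsewhere. Against the zero reward, the learner queries or plays at most $N/2$ locations in the block. With probability at least $1/2$, the chosen location is not among them. The interaction is then unchanged, and every step costs $h$.

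First take $h=\rho$ and blocks of length one. Then $f_t(x)=\langle\rho e_x,e_{z_t}\rangle$ for standard basis vectors. This sequence is $(r,\rho)$-compressible, and the expected regret is at least $\rho T/2$.

Next take $h=1$ and $r$ blocks of length $n$, truncated at $T$ or followed by zero rewards. This sequence has rank at most $r$, and the expected regret is at least $\frac12\min\{T,rn\}$.

In each case some fixed sequence attains the average. ∎

### 5.5 Proof of Corollary 1

We may assume $1/T\le\rho\le1$. Let $j_*=\lfloor(\log_2T)/d\rfloor$. For $0\le j\le j_*$, run AnchorQ on the centers of the $2^{jd}$ dyadic cubes of side $2^{-j}$, with budget $\lfloor Q/(j_*+1)\rfloor-1$. At each step, query the $j_*+1$ recommendations and play the best.

AnchorQ does not use the reward of the point played, and restrictions of a compressible sequence are compressible. So Proposition 3 applies to each copy. Let $\mathcal E_j$ be its exceptional set and $E_{j,t}$ its uniform error. Copy $0$ makes no error, so we take $\mathcal E_0=\emptyset$.

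For every $j$, the regret of step $t$ is at most $2^{-j\beta}+2E_{j,t}$. Use the largest $j$ with $t\notin\mathcal E_j$. Either $j=j_*$ or $t\in\mathcal E_{j+1}$. Therefore

$$R_T\le T2^{-j_*\beta}+\sum_{j=1}^{j_*}2^{-(j-1)\beta}|\mathcal E_j|+2\sum_{j=0}^{j_*}\sum_{t\notin\mathcal E_j}E_{j,t}.$$

We have $T2^{-j_*\beta}\le2T^{1-\beta/d}$ and $2^{j(d-\beta)}\le T^{1-\beta/d}$. Taking expectations proves the upper bound.

The lower bound is the standard hidden-bump argument, as in [25]. Divide the domain into $n^d$ cubes, where $n=\lceil(2(Q+1)T)^{1/d}\rceil\le8(QT)^{1/d}$. Choose one uniformly, and let $f(x)$ be the $\ell_\infty$ distance from $x$ to its complement in $\mathbb R^d$, raised to the power $\beta$. The constant sequence $f$ has rank one and satisfies the Hölder condition. With probability at least $1/2$, the learner never enters the interior of this cube. Its expected regret is at least $\frac12T(2n)^{-\beta}$, which gives the claim. ∎

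## 6 Conclusion

Side queries can replace prior knowledge of the rewards as well as outdated observations. With a noisy expert, knowing a symmetric convex class that contains the rewards improves the long-run regret by at most the square root of a logarithm, down to the parametric rate. With an exact expert, the guarantee of the best kernel and inducing points is attainable up to logarithms, at a learning cost $\tilde\Theta(N)$.

Two questions remain open. The learning cost in Theorem 1 is polynomial, but we do not claim that it is optimal. Its factor $\sqrt{1+\sigma^{-2}}$ also grows as the noise vanishes, so a single sharp bound for all noise levels is still missing.

## Appendix: Proof of Lemma 3

We use the matrix Chernoff inequality [24, Theorem 1.1]. If $Y_i$ are independent positive semidefinite $D\times D$ matrices with $\|Y_i\|\le1/\kappa$ and $\sum_i\mathbb EY_i=I$, then $\sum_iY_i\succeq I/2$ with probability at least $1-De^{-\kappa/8}$.

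Let $\zeta_s\in\mathbb R^D$ be the rows of a matrix whose columns form an orthonormal basis of $U$. Then $\sum_s\zeta_s\zeta_s^\top=I$, and every $u\in U$ has the form $u_s=\langle v,\zeta_s\rangle$ with $\|v\|=\|u\|$. Starting from $V_1=\lambda I$, define

$$w_s^2=\zeta_s^\top V_s^{-1}\zeta_s,\qquad c_s=\frac1{\max\{1,\kappa w_s^2\}},\qquad V_{s+1}=V_s+p\,c_s\zeta_s\zeta_s^\top.$$

These quantities are deterministic, and $c_sw_s^2=\min\{w_s^2,1/\kappa\}$. Since $V_{n+1}\preceq(1+\lambda)I$, the determinant lemma gives

$$\frac p2\sum_sc_sw_s^2\le\sum_s\log(1+p\,c_sw_s^2)=\log\frac{\det V_{n+1}}{\det V_1}\le D\log(1+1/\lambda).$$

This is the first claim.

Fix $s$, and put $W_s=\lambda I+\sum_{i<s}\xi_ic_i\zeta_i\zeta_i^\top$, so that $\mathbb EW_s=V_s$. Split $\lambda I$ into $\kappa$ equal deterministic summands, and multiply every summand on both sides by $V_s^{-1/2}$. Because $V_s\succeq V_i\succeq\lambda I$ for $i\le s$, each resulting matrix has norm at most $1/\kappa$. Hence $W_s\succeq V_s/2$ except with probability $De^{-\kappa/8}$.

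Take a union bound over $s$. On the resulting event, Cauchy–Schwarz and $c_i\le1$ give

$$u_s^2\le w_s^2\,v^\top V_sv\le2w_s^2\,v^\top W_sv\le2w_s^2\Big(\lambda\|u\|^2+\sum_{i<s}\xi_iu_i^2\Big).\qquad∎$$
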